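# On Tolerant Recognition of Extreme Points of Bisubmodular Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extreme point of a bisubmodular polyhedron in $\mathbf R^n$ can be recognized with $O(n^2)$ function evaluations. We determine how much error such a test can tolerate when the polyhedron is bounded and is given by an evaluation oracle. A tolerant test must accept a point if some extreme point lies within $\varepsilon$ of it in every coordinate. It must reject the point if, for every extreme point, the $r$ largest coordinate errors add up to more than $K\varepsilon$. For $K\ge 13n$ we show that a randomized test needs $\exp(\Theta(rn^2/K^2))$ evaluations, and that this many suffice, up to a polynomial factor. For $r\le K\le n/5$ exponentially many are needed.

Consequently, the best ratio for approximating a nearest extreme point in the maximum norm with polynomially many evaluations is $\Theta(n)$. The least average coordinate error that a randomized algorithm can guarantee with polynomially many evaluations is $\Theta(\sqrt{n/\log n})\,\varepsilon$, whereas $3\varepsilon$ is attainable for base polytopes of submodular functions.

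**Keywords:** bisubmodular polytopes, extreme points, oracle lower bounds, approximation.

## 1. Introduction

R. E. Bixby, W. H. Cunningham and D. M. Topkis [3] showed that $O(n^2)$ evaluations of the rank function decide whether a vector is an extreme point of a polymatroid on $n$ elements. K. Ando and S. Fujishige [1] obtained the same bound for bisubmodular polyhedra, a class that goes back to F. D. J. Dunstan and D. J. A. Welsh [6] and to R. Chandrasekaran and S. N. Kabadi [5]. Both algorithms build a chain of tight inequalities, one element at a time. They depend on exact equalities, and say nothing about a vector obtained by rounding an extreme point.

We examine how far this test can be extended to inexact points. Suppose that $x$ is within $\varepsilon$, in every coordinate, of an unknown extreme point. We seek an extreme point $y$ for which the $r$ largest of the numbers $|y(v)-x(v)|$ add up to at most $K\varepsilon$ (the decision problem is defined in Section 2.2). We prove that the least $K$ attainable by a randomized algorithm with polynomially many evaluations has the following order.

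| | $r=1$ (maximum norm) | general $r$ | $r=n$ ($\ell_1$ norm) |
|---|---|---|---|
| base polytopes | $n$ | $n$ | $n$ |
| bisubmodular polytopes | $n$ | $n+n\sqrt{r/\log n}$ | $n^{3/2}/\sqrt{\log n}$ |

Thus the two classes, which share an exact test, are separated by tolerant tests. The lower bounds are unconditional, and the upper bounds are attained in polynomial time. We also obtain the trade-off between $K$ and the number of evaluations beyond polynomial time.

Earlier work on approximately prescribed extreme points concerns graphs, whose acyclic orientations give the extreme points of a base polytope through their in-degree vectors. T. Biedl et al. [2] proved that finding one nearest to the center in the $\ell_1$ norm is NP-hard. Z. Király and D. Pálvölgyi [13] proved that deciding whether one lies in a given box is NP-complete. We know of no earlier bounds for the problem in the oracle model.

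Our lower bounds use the method of indistinguishable oracles ([8], [11]). The closest work in technique is that of Z. Svitkina and L. Fleischer [17], who found the threshold $\sqrt{n/\log n}$ for several submodular cut and partition problems. We borrow from them the idea of repeating a random experiment until it correlates unusually well with an unknown solution. Their threshold already occurs for submodular functions, while in our problem it is caused by the signs.

Section 2 collects definitions and known results. In Section 3.1 we show that the direct tolerant version of the exact test works well for base polytopes but has exponential error for bisubmodular polytopes. The lower bounds are proved in Section 3.2. Section 3.3 gives a structural lemma, on which the algorithm of Section 3.4 is based. The bounds are brought together in Section 3.5.

Throughout, a function evaluation or an arithmetic operation on reals takes unit time, and logarithms are natural.

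## 2. Definitions and Preliminaries

### 2.1. Signed sets and bisubmodular polytopes

Let $V$ be a set of $n\ge2$ elements. We regard a *signed set* as a vector $S\in\{0,\pm1\}^V$ and write $3^V$ for the set of all of them. The number of nonzero coordinates of $S$ is denoted by $|S|$, and $S$ is an *orthant* if $|S|=n$. We write $S-v$ for $S$ with its coordinate $v$ replaced by $0$, and $S\sqsubseteq T$ if $T$ agrees with $S$ wherever $S$ is nonzero. For $x\in\mathbf R^V$ put $x(S)=\sum_v S(v)x(v)$, and for $X\subseteq V$ put $x(X)=\sum_{v\in X}x(v)$. The unit vector of $v$ is $\chi_v$.

Three operations are defined coordinatewise.

- $(S\sqcup T)(v)$ is the sign of $S(v)+T(v)$.
- $(S\sqcap T)(v)$ is $S(v)$ if $S(v)=T(v)$, and $0$ otherwise.
- $(T\circ S)(v)$ is $T(v)$ if $T(v)\neq0$, and $S(v)$ otherwise.

A function $f:3^V\to\mathbf R$ is *bisubmodular* if

$$f(S)+f(T)\ge f(S\sqcup T)+f(S\sqcap T)\qquad(S,T\in3^V).\tag{2.1}$$

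The function $S\mapsto|S|$ is bisubmodular, and $S\mapsto x(S)$ satisfies (2.1) with equality. We write $f-x$ for the function $S\mapsto f(S)-x(S)$. A bisubmodular $f$ with $f(\mathbf 0)=0$ defines the *bisubmodular polytope*

$$\mathrm P_*(f)=\{y\in\mathbf R^V\mid y(S)\le f(S)\ \ (S\in3^V)\}.\tag{2.2}$$

A *maximal chain* is a sequence $C_0\sqsubseteq C_1\sqsubseteq\cdots\sqsubseteq C_n$ with $|C_i|=i$. It *generates* the unique vector $y$ satisfying $y(C_i)=f(C_i)$ for all $i$.

**Theorem 2.1** ([5], [6]; see also [1]): *The extreme points of $\mathrm P_*(f)$ are exactly the vectors generated by maximal chains. In particular, $f(S)=\max\{y(S)\mid y\in\mathrm P_*(f)\}$.* □

**Theorem 2.2** ([16], building on [10]): *A minimizer of a bisubmodular function on $3^V$, given by an evaluation oracle, can be found deterministically in $n^{O(1)}$ time.* □

Fixing one coordinate preserves (2.1). Hence Theorem 2.2 also applies to minimization subject to $S(v)=s$ for given $v$ and $s$.

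The next lemma uses the identity $T\circ S=T\sqcup(T\sqcup S)$, which also underlies arguments in [1] and [14].

**Lemma 2.3:** *If $g$ is bisubmodular and nonnegative, then $g(S\sqcup T)$ and $g(S\sqcap T)$ are both at most $g(S)+g(T)$, and*

$$g(T\circ S)\le g(S)+2g(T)-g(T\sqcap S).\tag{2.3}$$

(Proof) The first assertion follows from (2.1) and $g\ge0$. It gives $g(T\circ S)\le g(T)+g(T\sqcup S)$, and we apply (2.1) to the last term. □

A submodular function $\rho:2^V\to\mathbf R$ with $\rho(\emptyset)=0$ defines the *base polytope* $\mathrm B(\rho)$, consisting of all $y$ with $y(X)\le\rho(X)$ $(X\subseteq V)$ and $y(V)=\rho(V)$. We have $\rho(X)=\max\{y(X)\mid y\in\mathrm B(\rho)\}$, and the extreme points are the vectors of increments of $\rho$ along orderings of $V$. Base polytopes are bisubmodular polytopes. The class of bisubmodular polytopes is closed under translations and under *reflections*, that is, sign changes of coordinates (see [4], [9]).

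Our examples are built from laminar families, in which any two members are disjoint or nested.

**Lemma 2.4:** *Let $\mathcal L$ be a laminar family covering $V$. Let $a\in\mathbf R^V$ and $b:\mathcal L\to\mathbf R$ satisfy $a(L)\le b(L)$ for all $L\in\mathcal L$. Then*

$$Q=\{y\mid y\ge a,\ y(L)\le b(L)\ \ (L\in\mathcal L)\}$$

*is a bisubmodular polytope, and its face maximizing $y(V)$ is a base polytope.*

(Proof) Nonnegative capacities on a laminar family define a polymatroid ([7], [9]). Thus $Q-a=\{y\ge0\mid y(X)\le\rho(X)\ (X\subseteq V)\}$ for a nondecreasing submodular $\rho$ with $\rho(\emptyset)=0$. This gives the second assertion. The function $S\mapsto\rho(\{v\mid S(v)=1\})$ satisfies (2.1) by submodularity and monotonicity, and its polytope (2.2) is $Q-a$. □

### 2.2. Tolerant recognition

For an integer $r$ with $1\le r\le n$, let $\|u\|_{(r)}$ be the sum of the $r$ largest of the numbers $|u(v)|$. Thus $\|\cdot\|_{(1)}$ is the maximum norm and $\|\cdot\|_{(n)}$ is the $\ell_1$ norm. For a given polytope define

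$$d_{(r)}(x)=\min\{\|y-x\|_{(r)}\mid y\text{ is an extreme point}\}.\tag{2.4}$$

**Problem $\mathrm T(r,K)$:** Given an oracle for $f$, a vector $x\in\mathbf R^V$ and $\varepsilon>0$, accept if $d_{(1)}(x)\le\varepsilon$ and reject if $d_{(r)}(x)>K\varepsilon$.

We always assume $K\ge r$, so that the two cases are disjoint. Either answer is allowed when neither holds. A randomized algorithm *solves* the problem if on every input it is correct with probability at least $2/3$. Evaluations are counted in the worst case. For base polytopes the oracle may be that of $\rho$.

The following is a geometric form of the usual indistinguishability argument (cf. [17, Lemma 2.1]).

**Lemma 2.5:** *Fix $x$ and $\varepsilon$. Let $Q$ be a polytope that must be rejected, and let $Q_\omega\subseteq Q$ be a random polytope that must always be accepted. Suppose that $\Pr[y\notin Q_\omega]\le\delta$ for every $y\in Q$. Then solving the problem requires at least $1/(3\delta)$ evaluations.*

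(Proof) Take an algorithm making at most $q$ evaluations, fix its random choices, and run it on $Q$. Each oracle answer is the maximum of a linear function over $Q$. Choose one maximizer for each answer. With probability at least $1-q\delta$ all these points belong to $Q_\omega$. In that case the run on $Q_\omega$ receives the same answers, since $Q_\omega\subseteq Q$. Averaging over the random choices gives $2/3\le1/3+q\delta$. □

### 2.3. Tail estimates

**Lemma 2.6:** *Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and let $\theta,A>0$.*

(i) *If $\sum_{i\le n}a_i^2\le A$, then $\Pr[\max_{t\le n}\sum_{i\le t}\sigma_ia_i\ge\theta]\le\exp(-\theta^2/(2A))$.*

(ii) *If $a\in[-1,1]^U$ and $R$ is a uniformly random $m$-element subset of $U$, then $\Pr[a(R)-\mathbf E\,a(R)\ge\theta]\le\exp(-\theta^2/(2m))$.*

(iii) *For integers $1\le\ell\le r$ we have $\Pr[\sum_{i\le r}\sigma_i\ge\ell]\ge\exp(-(\ell+1)^2/r)/(r+1)$.*

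(Proof) Parts (i) and (ii) are due to W. Hoeffding [12]. For (iii), choose $\ell'\in\{\ell,\ell+1\}$ with the parity of $r$, and put $t=\ell'/r\le1$. The entropy bound for binomial coefficients shows that the sum equals $\ell'$ with probability at least $e^{-rI}/(r+1)$, where

$$I=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).$$

Since $\log(1\pm t)\le\pm t$, we have $I\le t^2$. □

## 3. Tolerant Recognition of Extreme Points

When a bisubmodular function $f$ and a point $x$ are given, we let $y^*$ be an extreme point nearest to $x$ in the maximum norm. Let $D_0\sqsubseteq\cdots\sqsubseteq D_n$ be a maximal chain generating $y^*$, and let $v_i$ be the element at which $D_{i-1}$ and $D_i$ differ. The function $f^*=f-y^*$ is bisubmodular and satisfies

$$f^*\ge0,\qquad f^*(D_i)=0\quad(i=0,\dots,n).\tag{3.1}$$

These objects occur only in the proofs and are unknown to the algorithms.

### 3.1. The least-slack rule

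Algorithm I of [1] repeatedly extends a signed set by one element so that the slack $f-x$ stays zero. The obvious tolerant version starts from $\mathbf 0$, always takes a one-element extension of least slack, and returns the extreme point generated by the resulting chain. We call this the *least-slack rule*. For a base polytope the rule uses ordinary subsets and the slack $\rho(X)-x(X)$.

In the latter case the rule is analyzed by the familiar argument for degeneracy orderings (cf. [15]).

**Theorem 3.1:** *For a base polytope, the least-slack rule uses $O(n^2)$ evaluations and returns an extreme point $y$ with $\|y-x\|_{(n)}\le3n\,d_{(1)}(x)$. Hence it solves $\mathrm T(r,3n)$ for every $r$.*

(Proof) Put $d=d_{(1)}(x)$ and fix an ordering that yields a nearest extreme point $y^*$. Let $X$ be the current set and $v$ the first element of this ordering outside $X$. Submodularity gives

$$\rho(X\cup\{v\})-\rho(X)\le y^*(v)\le x(v)+d.$$

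So the rule raises the slack by at most $d$ in each step. This means that $u=y-x$ satisfies $u(v)\le d$, and hence $|u(v)|\le2d-u(v)$, for all $v$. Summing and using $u(V)=y^*(V)-x(V)\ge-nd$ proves the bound. The test accepts exactly when $\|y-x\|_{(n)}\le3n\varepsilon$. □

With signs, a wrong choice can double the error.

**Theorem 3.2:** *For a bisubmodular polytope, the least-slack rule returns $y$ with $\|y-x\|_{(1)}\le2^{n+1}d_{(1)}(x)$. There are instances with $\|y-x\|_{(1)}\ge2^{n-2}d_{(1)}(x)>0$.*

(Proof) Put $d=d_{(1)}(x)$, and let $S_0,\dots,S_n$ be the chain found by the rule. For $j<n$ take the least $i$ with $S_j(v_i)=0$. Then $S_j\circ D_i$ is a one-element extension of $S_j$, and $f^*(S_j\circ D_i)\le2f^*(S_j)$ by (2.3) and (3.1). In a one-element extension the increments of $f-x$ and of $f^*$ differ by at most $d$. Hence $f^*(S_{j+1})\le2f^*(S_j)+2d$, which gives $0\le f^*(S_j)\le(2^{j+1}-2)d$. Each $|y(v)-x(v)|$ is the absolute value of an increment of $f-x$ along the chain, and so is at most $2^{n+1}d$.

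For the second assertion let $V=\{1,\dots,n\}$ and $x=\mathbf 0$. By Lemma 2.4 the inequalities

$$y(i)\ge-2^{i-1},\qquad y(1)+\cdots+y(i)\le2\qquad(i=1,\dots,n)\tag{3.2}$$

define a bisubmodular polytope. It has the extreme point $(2,0,\dots,0)$, while $\mathbf 0$ is an interior point. Thus $0<d\le2$. If the current signed set has only negative signs, adding $i$ negatively raises $f$ by $2^{i-1}$, and adding it positively raises $f$ by $2^{i-1}+1$. The rule therefore adds $1,2,\dots,n$ negatively and returns $y(n)=-2^{n-1}$. □

### 3.2. Lower bounds

We first show that the order $n$ in Theorem 3.1 cannot be improved, even when only the largest coordinate error is measured.

**Theorem 3.3:** *Let $n\ge16$ and $r\le K\le n/5$. Solving $\mathrm T(r,K)$ requires at least $\frac13e^{n/20}$ evaluations, even for base polytopes containing $x$, and with either oracle.*

(Proof) Put $m=\lfloor n/2\rfloor-1$, $x=\mathbf 0$ and $\varepsilon=1$. Let $V$ consist of a set $U$ of $2m$ elements and two elements $a,b$. If $n$ is odd, there is one further element, whose coordinate is fixed at $0$. Define

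$$Q=\{y\mid y(V)=0,\ \ |y(u)|\le1\ (u\in U),\ \ |y(a)|,|y(b)|\le m/2\},$$

$$Q_R=\{y\in Q\mid y(R)+y(a)\le m\},\tag{3.3}$$

where $R$ is a uniformly random $m$-element subset of $U$. Both polytopes contain $\mathbf 0$. The singletons, $R\cup\{a\}$ and $V$ form a laminar family, so both are base polytopes by Lemma 2.4.

A point of $Q$ with $|y(a)|,|y(b)|<m/2$ can be moved in both directions $\pm(\chi_a-\chi_b)$, and so is not extreme. Hence for $Q$ we have $d_{(r)}(x)\ge m/2\ge(n-3)/4>K$, and $Q$ must be rejected.

Consider the vector equal to $1$ on $R$, to $-1$ on $U\setminus R$ and to $0$ elsewhere. It lies in $Q_R$. It is determined by its tight coordinate bounds, the tight inequality in (3.3) and $y(V)=0$. It is therefore extreme, and $Q_R$ must be accepted.

For fixed $y\in Q$ we have

$$\mathbf E[y(R)+y(a)]=\tfrac12y(U)+y(a)=\tfrac12(y(a)-y(b))\le m/2.$$

Lemma 2.6(ii) gives $\Pr[y\notin Q_R]\le e^{-m/8}\le e^{-n/20}$. Now apply Lemma 2.5. □

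In a bisubmodular polytope we can hide an entire chain of inequalities, by choosing its signs at random. The first part of the chain builds up slack at almost every point, and this slack conceals the second part.

**Theorem 3.4:** *For bisubmodular polytopes, solving $\mathrm T(r,K)$ requires at least*

$$\frac13\exp\left(\min\left\{\frac n{12},\ \frac{rn^2}{288K^2}\right\}\right)\tag{3.4}$$

*evaluations, even when the polytope contains $x$.*

(Proof) Let $V=\{1,\dots,n\}$, $x=\mathbf 0$ and $\varepsilon=1$. Put

$$s=\lceil r/2\rceil,\qquad m=n-s\ge n/3,\qquad W=2K/s\ge2.$$

Let $Q$ be the box given by $|y(i)|\le1$ for $i\le m$ and $|y(i)|\le W$ for $i>m$. Every extreme point of $Q$ has $\|y\|_{(r)}\ge sW>K$, so $Q$ must be rejected.

For a uniformly random $\sigma\in\{\pm1\}^V$ define

$$Q_\sigma=\Big\{y\in Q\ \Big|\ \sum_{i\le t}\sigma(i)y(i)\le t\quad(t=1,\dots,n)\Big\}.\tag{3.5}$$

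This is a reflection of a polytope of the form in Lemma 2.4, with the laminar family of singletons and initial segments. So it is a bisubmodular polytope, and it contains $\mathbf 0$. The vector $\sigma$ lies in $Q_\sigma$ and makes the $n$ linearly independent inequalities in (3.5) tight. Hence $\sigma$ is an extreme point, and $Q_\sigma$ must be accepted.

Fix $y\in Q$. The inequalities in (3.5) with $t\le m$ always hold, so $y\notin Q_\sigma$ requires a partial sum greater than $m$. Moreover,

$$\sum_iy(i)^2\le m+sW^2\le m+8K^2/r.$$

By Lemma 2.6(i),

$$\Pr[y\notin Q_\sigma]\le\exp\left(-\frac{m^2}{2(m+8K^2/r)}\right)\le\exp\left(-\min\left\{\frac m4,\ \frac{rm^2}{32K^2}\right\}\right).$$

Since $m\ge n/3$, Lemma 2.5 gives (3.4). □

Lemma 2.5 does not use the fact that the queried directions are signed sets. Both lower bounds therefore persist if the oracle returns the maximum value of an arbitrary linear function over the polytope.

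### 3.3. Chains with nonnegative increments

For the upper bound we use the *relaxed slack*

$$h(S)=f(S)-x(S)+\varepsilon|S|\qquad(S\in3^V),\tag{3.6}$$

which is bisubmodular with $h(\mathbf 0)=0$. The next lemma shows that, if $x$ is near an extreme point, every orthant is the top of a maximal chain along which $h$ is nondecreasing. This holds however badly the orthant disagrees with $D_n$.

**Lemma 3.5:** *Suppose that $d_{(1)}(x)\le\varepsilon$. Then*

(i) *$h\ge0$ and $h(D_n)\le2n\varepsilon$;*

(ii) *for every $S\neq\mathbf 0$ there is an element $v$ with $S(v)\ne0$ and $h(S-v)\le h(S)$.*

(Proof) We have

$$h(S)=f^*(S)+\sum_{v:\,S(v)\ne0}\big(\varepsilon+S(v)(y^*(v)-x(v))\big),\tag{3.7}$$

and every term of the sum lies in $[0,2\varepsilon]$. Together with (3.1) this proves (i). It also shows that it suffices to prove (ii) with $f^*$ in place of $h$.

Suppose first that $S\sqsubseteq D_n$. Take the largest $i$ with $S(v_i)\ne0$. Then $S-v_i=S\sqcap D_{i-1}$, and Lemma 2.3 gives $f^*(S-v_i)\le f^*(S)$.

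Otherwise take the least $i$ with $S(v_i)=-D_n(v_i)$, and put $A=S\sqcup D_{i-1}$. By the choice of $i$ we have $S\sqsubseteq A$ and $D_{i-1}\sqsubseteq A$. Hence $A\sqcup D_i=A-v_i$, and Lemma 2.3 gives $f^*(A-v_i)\le f^*(A)$. Furthermore,

$$S\sqcup(A-v_i)=A,\qquad S\sqcap(A-v_i)=S-v_i.$$

It follows from (2.1) that

$$f^*(S-v_i)\le f^*(S)+f^*(A-v_i)-f^*(A)\le f^*(S).\qquad\square$$

### 3.4. An algorithm matching the lower bounds

It remains to choose an orthant in which the nonnegative increments of $h$ cannot be large. We do this in two stages. A short random walk first moves to a point at which every element occurs in an inequality of small slack. These inequalities may have conflicting signs, and a local search then reconciles them.

Let $\ell$ be an integer with $1\le\ell\le r$, and put

$$\lambda=3n\varepsilon/\ell.\tag{3.8}$$

**Algorithm A**

**Step 0:** If $\min h<0$, stop with failure. Otherwise put $z\leftarrow\mathbf 0$.

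**Step 1:** For $i=1,\dots,r$ do (1-1) and (1-2).

(1-1) For each $v\in V$ and each sign $s$, minimize $(h-z)(T)$ subject to $T(v)=s$. Call $v$ *free* if both minima are at least $\lambda$. If no element is free, record for every $v$ a signed set $T_v$ with $T_v(v)\ne0$ and $(h-z)(T_v)<\lambda$, and go to Step 2.

(1-2) Let $w_i$ be the first free element in a fixed ordering of $V$. Draw a uniform sign $\xi_i$ and put $z\leftarrow z+\xi_i\lambda\chi_{w_i}$.

If all $r$ moves have been made, stop with failure.

**Step 2:** Put $g=h-z$ and $S\leftarrow\mathbf 0$.

(2-1) For each $v\in V$ in turn, put $S\leftarrow T_v\circ S$.

(2-2) While some $v$ has $g(T_v\sqcap S)>3\lambda$, put $S\leftarrow T_v\circ S$.

**Step 3:** Put $C_n\leftarrow S$. For $i=n,\dots,1$, find $v$ with $C_i(v)\ne0$ and $h(C_i-v)\le h(C_i)$, and put $C_{i-1}\leftarrow C_i-v$. If there is no such $v$, stop with failure.

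**Step 4:** Return the extreme point $y$ of $\mathrm P_*(f)$ generated by $C_0,\dots,C_n$.

(End)

We first bound the error of any returned point, with no assumption on $x$.

**Lemma 3.6:** *Algorithm A runs in $n^{O(1)}$ time. If it returns $y$, then*

$$\|y-x\|_{(r)}\le13nr\varepsilon/\ell.\tag{3.9}$$

(Proof) After Step 0 we have $h-z\ge0$. A move in (1-2) lowers $(h-z)(T)$ only if $T(w_i)=\xi_i$, and then by $\lambda$. Since $w_i$ is free, nonnegativity is preserved. Thus in Step 2 the function $g$ is bisubmodular and nonnegative, and $\|z\|_{(n)}\le r\lambda$.

After (2-1) the signed set $S$ is an orthant, and (2.3) gives $g(S)\le2n\lambda$. Each update in (2-2) keeps $S$ an orthant and, again by (2.3), lowers $g(S)$ by more than $\lambda$. So there are at most $2n$ updates. The bound on the running time now follows from Theorem 2.2.

Let $S$ be the final orthant. Each of its coordinates was copied from one of the recorded signed sets. Hence for every $v$ there is $v'$ with $T_{v'}(v)=S(v)$. Put $U_v=T_{v'}\sqcap S$. Since (2-2) has terminated,

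$$U_v\sqsubseteq S,\qquad U_v(v)\neq0,\qquad g(U_v)\le3\lambda.\tag{3.10}$$

Let $u$ be the extreme point of $\mathrm P_*(h)$ generated by the chain of Step 3. Comparing increments along this chain, we get

$$u(v)=y(v)-x(v)+\varepsilon S(v),\qquad S(v)u(v)\ge0\qquad(v\in V).\tag{3.11}$$

Take any $R\subseteq V$ with $|R|=r$, and let $U$ be the reduced union $\sqcup$ of the $U_v$ with $v\in R$. No cancellation occurs, because all of them lie below $S$. Thus $U\sqsubseteq S$ and $U$ is nonzero on $R$. Lemma 2.3 and (3.10) give $g(U)\le3r\lambda$. By (3.11) and $u\in\mathrm P_*(h)$,

$$\sum_{v\in R}|u(v)|\le u(U)\le h(U)=g(U)+z(U)\le4r\lambda.\tag{3.12}$$

Therefore $\|y-x\|_{(r)}\le4r\lambda+r\varepsilon$. This implies (3.9), by (3.8) and $\ell\le n$. □

**Lemma 3.7:** *If $d_{(1)}(x)\le\varepsilon$, then Algorithm A returns a point with probability at least $\exp(-(\ell+1)^2/r)/(r+1)$. If in addition $\ell=1$, it always returns a point and draws no random sign.*

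(Proof) By Lemma 3.5, failure can occur only in Step 1. If Step 1 ends before its $i$-th move, let $w_i$ be a fixed element and $\xi_i$ a fresh uniform sign. Each $w_i$ is determined by $\xi_1,\dots,\xi_{i-1}$. Hence the signs

$$\eta_i=\xi_iD_n(w_i)\qquad(i=1,\dots,r)$$

are independent and uniform.

Suppose that all $r$ moves are made. Since $h-z$ remains nonnegative, Lemma 3.5(i) gives

$$\lambda\sum_{i\le r}\eta_i=z(D_n)\le h(D_n)\le2n\varepsilon<\lambda\ell.\tag{3.13}$$

So the algorithm cannot fail when $\sum_{i\le r}\eta_i\ge\ell$. The first assertion follows from Lemma 2.6(iii).

If $\ell=1$, then $h(D_n)<\lambda$. Since $D_n$ is an orthant, no element is free at the start, and the algorithm goes directly to Step 2. □

Repetition now gives the upper bound.

**Theorem 3.8:** *Let $K\ge13n$. For bisubmodular polytopes there is a randomized algorithm with running time*

$$n^{O(1)}\exp(338\,rn^2/K^2)\tag{3.14}$$

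*that either fails or returns an extreme point $y$ with $\|y-x\|_{(r)}\le K\varepsilon$. If $d_{(1)}(x)\le\varepsilon$, it returns a point with probability at least $2/3$. In particular, it solves $\mathrm T(r,K)$.*

(Proof) Take $\ell=\lceil13nr/K\rceil$, so that $1\le\ell\le r$. By Lemma 3.6 any returned point has the required property. We also have

$$\frac{(\ell+1)^2}r\le\frac{(13nr/K+2)^2}{r}\le\frac{338\,rn^2}{K^2}+8.$$

Run Algorithm A independently $\lceil2(r+1)\exp(338rn^2/K^2+8)\rceil$ times. If $d_{(1)}(x)\le\varepsilon$, then by Lemma 3.7 all runs fail with probability at most $e^{-2}$. The test accepts exactly when some run returns a point. □

### 3.5. Thresholds and nearest extreme points

For $K\ge13n$ the second term in the minimum of (3.4) is the smaller one. Theorems 3.4 and 3.8 therefore determine the exponent up to a constant factor.

**Theorem 3.9:** *For $1\le r\le n$ and $K\ge13n$, the least number $q$ of evaluations with which a randomized algorithm solves $\mathrm T(r,K)$ for bisubmodular polytopes satisfies*

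$$\frac13\exp\left(\frac{rn^2}{288K^2}\right)\ \le\ q\ \le\ n^{O(1)}\exp\left(\frac{338\,rn^2}{K^2}\right).\qquad\square$$

**Corollary 3.10:** *For bisubmodular polytopes, $\mathrm T(r,K)$ is solvable in randomized polynomial time when*

$$K=19n\max\{1,\sqrt{r/\log n}\,\}.$$

*Conversely, for each fixed $c>0$ and all large $n$, a solution with at most $n^c$ evaluations requires*

$$K=\Omega\big(n\max\{1,\sqrt{r/\log n}\,\}\big),$$

*where the constant depends only on $c$.*

(Proof) For the stated $K$ the exponential factor in (3.14) is at most $n$. For the converse, Theorem 3.3 forces $K>n/5$. Theorem 3.4 forces $rn^2/(288K^2)\le c\log n+\log3$. □

The lower bounds also apply to finding a suitable extreme point, because a proposed point can be checked with $O(n^2)$ further evaluations [1]. Taking $r=n$ and dividing by $n$, we see that the least attainable average coordinate error is $\Theta(\sqrt{n/\log n})\,\varepsilon$. For base polytopes it is at most $3\varepsilon$, by Theorem 3.1.

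For $r=1$ we need neither randomness nor a given $\varepsilon$.

**Corollary 3.11:** *For every bisubmodular polytope and every $x\in\mathbf R^V$, an extreme point $y$ with*

$$\|y-x\|_{(1)}\le26n\,d_{(1)}(x)$$

*can be found deterministically in polynomial time. For $n\ge16$, computing with probability at least $2/3$ a number between $d_{(1)}(x)$ and $(n/5)\,d_{(1)}(x)$ requires at least $\frac13e^{n/20}$ evaluations, even for base polytopes.*

(Proof) Let $\Delta$ be the distance in the maximum norm from $x$ to the output of the least-slack rule. If $\Delta=0$, we are done. Otherwise Theorem 3.2 shows that one of the numbers $\varepsilon=2^{-i}\Delta$ $(i=0,\dots,n+1)$ satisfies $d_{(1)}(x)\le\varepsilon\le2d_{(1)}(x)$. Run Algorithm A with $r=\ell=1$ for each of these numbers, abandoning any run that reaches (1-2), and keep the nearest point returned. Lemmas 3.6 and 3.7 give the bound.

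Comparing an estimate of the stated accuracy with $n\varepsilon/5$ solves $\mathrm T(1,n/5)$. The second assertion thus follows from Theorem 3.3. □

The extreme point found in Theorem 3.8 depends on $r$. We leave open whether a single extreme point satisfying the bounds of Corollary 3.10 for all $r$ can be found in polynomial time.
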